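# Mean shape and the choice of landmarks: an impossibility theorem

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask whether reflection shapes of $k\geqslant4$ labelled landmarks in $\mathbb R^m$, $m\geqslant2$, can be averaged so that the mean shape of any subset of the landmarks is unaffected by the others. If a rule defined for all samples of size $n$ has this property, and reproduces a shape common to the whole sample, then it always returns the same specimen. No continuity is assumed. For $k\geqslant m+2$ and means in $\mathbb R^m$, the obstruction persists for data within $\epsilon$ of a configuration in general position. A rule that violates the property by at most $\eta$, where $\eta/\epsilon^2$ is small, lies within $O(\eta/\epsilon)$ of one specimen on a smaller neighbourhood. This bound is sharp and is uniform in $n$. Hence every symmetric rule for $n\geqslant2$ specimens has violations of order at least $\epsilon^2$, and the multidimensional scaling mean attains this order. If the property is required only of the faces of a closed connected triangulated surface in $\mathbb R^3$ then, near almost every configuration, a symmetric rule exists if and only if the surface is a sphere.

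*Some key words:* Arrow's theorem; Functional equation; Multidimensional scaling; Reflection shape; Rigidity.

## 1. Introduction

The landmarks in a shape study are chosen by the investigator, and two studies of the same specimens will often share some landmarks but not all. One would like the two mean shapes to agree on the shared part. The arithmetic mean of registered configurations does this, since each landmark is averaged separately.

The mean $\phi$-shape of Dryden et al. (2008), which develops a proposal of Kent (1994), comes close to doing the same without registration. Each configuration is centred and scaled to a pre-shape $X$, the Gram matrices $X^\top X$ are averaged, and a projection $\phi$ keeps the leading $m$ eigencomponents and restores unit trace. The middle step averages each squared inter-landmark distance separately, so it commutes with the deletion of landmarks. The scaling and the projection do not. It is natural to ask whether they could be replaced by something that does.

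We show in §4 that they cannot, and that no other construction succeeds. A rule that is defined for all samples, reproduces a common shape and is stable under deletion must ignore all specimens but one. For concentrated data we prove a quantitative version, and we find the closed surfaces on which a mean can be formed face by face. In §5 we show that the dependence of the mean $\phi$-shape on other landmarks has the smallest order possible for a symmetric rule. We also show that its middle step is forced: if size is retained and the dimension of the mean is unrestricted, the only stable rules defined for all samples are weighted averages of Gram matrices.

Known limitations of mean shapes mostly concern particular definitions. They include inconsistency under perturbation models (Lele, 1993; Kent & Mardia, 1997), behaviour near degenerate shapes (Huckemann, 2012) and nonuniqueness (Huckemann & Lytchak, 2026). Our results apply to all definitions at once. The geometric means of distances that appear in the proofs are closely related to the log-distance analysis of Rao & Suryawanshi (1996). Interpolation of edge lengths is also familiar in computer graphics; see Winkler et al. (2010).

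The model for our question is the theorem of Arrow (1963), whose quantitative forms and relatives include those of Kalai (2002), Mossel (2012) and Filmus (2026). In statistics, McConway (1981) showed that opinion pools which commute with marginalization are linear, and Genest (1984) that a further Bayesian axiom leaves only dictatorships. Bryant et al. (2017) proved an impossibility theorem for consensus trees under the addition of taxa. Closest in technique are Aczél & Saaty (1983), who characterized the geometric mean of ratio judgements, and Rubinstein & Fishburn (1986), who treated coordinatewise aggregation under a linear constraint. Our reduction to Cauchy's equation is of the same kind. For shapes, however, the distances also satisfy nonlinear constraints, and it is the curvature of these that rules out even local averaging.

## 2. Averaging rules

Throughout, $m\geqslant2$ and $k\geqslant4$. Except in §5·2, a configuration $x=(x_1,\ldots,x_k)$ consists of distinct points of a Euclidean space, and shape means reflection shape. For an edge $e=ij$, put $\ell_e(x)=\log\|x_i-x_j\|$. Knowing the shape $[x]$ is equivalent to knowing the array $\ell(x)$ up to an additive constant. For a set $E$ of edges, let

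$$\tau_E(x,y)=\max_{e\in E}\{\ell_e(x)-\ell_e(y)\}-\min_{e\in E}\{\ell_e(x)-\ell_e(y)\}.$$

We allow any array in place of $\ell(y)$. We write $\tau_I$ when $E$ consists of all edges within a set $I$ of landmarks, and $\tau$ when $I$ contains every landmark. Then $\tau$ is a metric on shapes, and $\exp\tau$ is the statistic of Lele & Richtsmeier (1991). Two samples $\mathbf x=(x^1,\ldots,x^n)$ and $\mathbf y$ *agree on* $I$ if $\tau_I(x^s,y^s)=0$ for every $s$.

**Definition 1.** *An averaging rule on a set $D$ of configurations in $\mathbb R^m$ assigns to each $\mathbf x\in D^n$ the shape $M(\mathbf x)$ of a configuration in some Euclidean space. It depends only on $[x^1],\ldots,[x^n]$, and it is unanimous, that is, $M(x,\ldots,x)=[x]$. Its defect on $I$ is*

$$\eta_I=\sup\,[\,\tau_I\{M(\mathbf x),M(\mathbf y)\}:\ \mathbf x,\mathbf y\in D^n\text{ agree on }I\,].$$

*The rule is stable under deletion if $\eta_I=0$ whenever $|I|=k-1$.*

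Stability is necessary for $M$ to be compatible with any method whatever of averaging $k-1$ of the landmarks. We call $M$ *$m$-dimensional* if its values are shapes of configurations in $\mathbb R^m$, and *symmetric* if it is unchanged by permuting the specimens. It is a *dictatorship* if there is an $s$ such that $M(\mathbf x)=[x^s]$ for all $\mathbf x$.

It is convenient to work with triangles. A *wheel* at $i$ is a sequence of triples $ij_1j_2,\ ij_2j_3,\ldots,ij_qj_1$, where $q\geqslant3$ and the rim landmarks $j_1,\ldots,j_q$ are distinct.

**Definition 2.** *A family $\mathcal T$ of triples is a mesh if its edges form a connected graph $E$ on the $k$ landmarks, and any two of its triples with a common vertex $i$, distinct or not, belong to a wheel at $i$ in $\mathcal T$. The defect of a rule on $\mathcal T$ is $\max_{I\in\mathcal T}\eta_I$.*

The two main examples are the *complete mesh*, which contains every triple, and the faces of a closed connected triangulated surface.

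To describe concentrated data, fix a configuration $\mu$ in $\mathbb R^m$ in general position, meaning that any $m+1$ or fewer landmarks are affinely independent. Let

$$D(\epsilon)=\{x:\ \|x_i-\mu_i\|\leqslant\epsilon,\ i=1,\ldots,k\}.$$

The positive constants $c$ and $C$, and those implied by $O(\cdot)$, may change from line to line. They depend only on $\mu$ and $\mathcal T$, and never on $n$, $\epsilon$ or $M$. We always take $\epsilon\leqslant c$. A vector is *small* if all its entries have modulus at most $c\epsilon$.

**Lemma 1.** (i) *A rule on all configurations in $\mathbb R^m$ that is stable under deletion has zero defect on every triple.*

(ii) *If a rule on $D(\epsilon)$ has defect at most $\eta$ on every set of $k-1$ landmarks, then its restriction to $D(c\epsilon)$ has defect at most $(k-3)\eta$ on every triple.*

*Proof.* Let $\mathbf x$ and $\mathbf y$ agree on a triple $I$. Transform each $y^s$, without changing its shape, so that it coincides with $x^s$ on $I$. Now pass from $\mathbf x$ to $\mathbf y$ by moving the other $k-3$ landmarks one at a time. Each move fixes $k-1$ landmarks, including those in $I$, so it changes the mean shape of $I$ by at most the corresponding defect.

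In (i), coincidences are avoided by first moving the landmarks to distinct remote positions. In (ii), the triangles are close to a nondegenerate triangle of $\mu$. The transformations may therefore be taken within $O(c\epsilon)$ of the identity, and every intermediate sample lies in $D(\epsilon)^n$. □

Conversely, the defect on any set is at most twice the largest defect on a triple, since any two edges are linked by at most two triangles. Thus the complete mesh measures stability under deletion, up to constants.

## 3. A functional equation for the mean

In this section, either $m\geqslant3$ and $\mathcal T$ is any mesh, or $m=2$ and $\mathcal T$ is complete. For $m\geqslant3$, put $K=\mathbb R$ and $\xi_{ij}(x)=\ell_{ij}(x)-\ell_{ij}(\mu)$. For $m=2$, identify the plane with $K=\mathbb C$ and put $\xi_{ij}(x)=\log\{(x_j-x_i)/(\mu_j-\mu_i)\}$. In both cases $\operatorname{Re}\xi_{ij}(x)=\ell_{ij}(x)-\ell_{ij}(\mu)$.

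For a sample, $\xi_{ij}\in K^n$ lists these values, and $L_{ij}=\ell_{ij}\{M(\mathbf x)\}-\ell_{ij}(\mu)$. The $L_{ij}$ are defined up to a common additive constant. Write $1_S$ for the indicator vector of $S\subseteq\{1,\ldots,n\}$, and $\mathbf 1$ for the vector of ones.

**Lemma 2.** *Let $M$ be a rule on $D(\epsilon)$ with defect at most $\eta<\infty$ on $\mathcal T$. There are bounded real functions $f_1,\ldots,f_k$ of small vectors in $K^n$ such that*

$$L_{ij}-L_{il}=f_i(\xi_{ij}-\xi_{il})+O(\eta)\tag{1}$$

*for $ijl\in\mathcal T$ and $\mathbf x\in D(c\epsilon)^n$, and such that, for small arguments,*

$$f_i(\zeta+\zeta')=f_i(\zeta)+f_i(\zeta')+O(\eta),\qquad f_i(t\mathbf 1)=\operatorname{Re}t.\tag{2}$$

*If $m\geqslant3$, then $f_i=f_j+O(\eta)$ for all $i$ and $j$. If $M$ is symmetric, so is each $f_i$.*

*Proof.* Fix $i$. For $ijl\in\mathcal T$, let $f_{jl}(\zeta)$ be the value of $L_{ij}-L_{il}$ when

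$$x_j^s=\mu_i+\exp(\zeta^s)(\mu_j-\mu_i)\qquad(s=1,\ldots,n)\tag{3}$$

and the other landmarks are as in $\mu$. We first prove (1) with $f_{jl}$ in place of $f_i$. For $m=2$ this is immediate, because $\mathbf x$ agrees on $ijl$ with the sample (3) for $\zeta=\xi_{ij}-\xi_{il}$.

For $m\geqslant3$, take a wheel at $i$ containing $ijl$. The gradients of its edge lengths at $\mu$ are linearly independent. Indeed, each rim landmark meets exactly three edges of the wheel, their directions are linearly independent, and every edge meets the rim. By the implicit function theorem, these lengths can be varied freely near $\mu$. Hence there is a sample $\mathbf y\in D(\epsilon)^n$ with the same lengths on the wheel as $\mathbf x$, except that the edge $jl$ is adjusted in each specimen to make the opposite angle at $i$ equal to that in $\mu$.

The differences $L_{ij_a}-L_{ij_{a+1}}$ sum to zero round the wheel, and $\mathbf x$ and $\mathbf y$ agree on all its triangles other than $ijl$. So the values of $L_{ij}-L_{il}$ for $\mathbf x$ and $\mathbf y$ differ by $O(\eta)$. Since $\mathbf y$ agrees on $ijl$ with (3) for $\zeta=\xi_{ij}-\xi_{il}$, the claim follows.

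Next take any wheel at $i$ and write $g_a=f_{j_aj_{a+1}}$. Displacing all the rim landmarks in the manner of (3) gives

$$g_1(\zeta_1)+\cdots+g_q(\zeta_q)=O(\eta)$$

for any small $\zeta_a$ with zero sum. Unanimity gives $g_a(0)=0$. With two nonzero arguments we obtain $g_a(\zeta)=-g_b(-\zeta)+O(\eta)$ for $a\ne b$. As $q\geqslant3$, all the $g_a$ agree to within $O(\eta)$ and are odd to within $O(\eta)$. Three nonzero arguments then give approximate additivity. Also $f_{lj}(\zeta)=-f_{jl}(-\zeta)+O(\eta)$. By Definition 2, all the $f_{jl}$ therefore agree to within $O(\eta)$, and we take one of them as $f_i$. This proves (1), (2) and the statement about symmetry.

If $m\geqslant3$, choose a sample with $\xi_{ij}=\zeta$ and $\xi_{il}=\xi_{jl}=0$. Summing (1) over the three vertices of $ijl$ gives $f_i(\zeta)+f_j(-\zeta)=O(\eta)$. Since $E$ is connected, all the $f_i$ agree to within $O(\eta)$.

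It remains to prove boundedness. By (2), it suffices to treat $g(t)=f_i(t1_{\{s\}})$ for each $s$. Suppose that $g$ is unbounded. By halving and changing sign in (2), it is then unbounded both above and below in every neighbourhood of zero. Take $ijl\in\mathcal T$ and displace only landmark $j$, to $z$ in specimen $s$ and to $z'$ in all the others. Let $A$ and $B$ be the lengths of the sides $ij$ and $lj$ of the mean, with side $il$ as the unit. By (1) and (2), applied at $i$ and at $l$,

$$\log A=a_1(z)+a_2(z')+O(\eta),\qquad\log B=b_1(z)+b_2(z')+O(\eta)$$

for some functions $a_1,a_2,b_1,b_2$, where $a_1$ is unbounded in both directions.

Choose $z_\nu$ with $a_1(z_\nu)\to-\infty$. For each fixed $z'$ we have $A\to0$, and so $B\to1$ by the triangle inequality. Comparing two values of $z'$ shows that $b_2$ is bounded. By unanimity $b_1(z)+b_2(z)$ is bounded, so $b_1$, and hence $B$, is bounded. Then $A\leqslant1+B$ shows that $a_1$ is bounded above, a contradiction. □

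Any two edges in $E$ are linked by a chain of triangles in $\mathcal T$. It follows from (1) that, if $\sum w_s=1$ and $f_i(\zeta)=\sum w_s\operatorname{Re}\zeta^s+O(\beta)$ for all $i$ and all small $\zeta$, then

$$\tau_E\Big\{M(\mathbf x),\ \sum_s w_s\ell(x^s)\Big\}=O(\beta+\eta),\qquad\mathbf x\in D(c\epsilon)^n.\tag{4}$$

The next lemma, a variant of the doubling argument of Hyers (1941), keeps the constants independent of $n$. For functions on $\mathbb C^n$ we apply it separately to real and to imaginary vectors.

**Lemma 3.** *Let $g$ be bounded on $[-r,r]^n$, and let $|g(\zeta+\zeta')-g(\zeta)-g(\zeta')|\leqslant\eta$ whenever all three arguments lie in this cube. Then $\sup|g|\leqslant4\beta+5\eta$, where $\beta=\max_S|g(r1_S/2)|$.*

*Proof.* Put $G=\sup|g|$. Given $\zeta$, let $S=\{s:\zeta^s\geqslant0\}$ and write $\zeta=r(1_S-1_{S^c})/2+\theta$. Then $2\theta$ lies in the cube, so $|g(\theta)|\leqslant(G+\eta)/2$. Hence $G\leqslant2\beta+2\eta+(G+\eta)/2$. □

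In particular, when $\eta=0$ the functions $f_i$ are real-linear on small vectors.

## 4. Impossibility theorems

### 4·1. *Unrestricted data*

**Theorem 1.** *An averaging rule on all configurations of $k\geqslant4$ landmarks in $\mathbb R^m$, $m\geqslant2$, is stable under deletion if and only if it is a dictatorship. The rule need not be assumed $m$-dimensional.*

*Proof.* Dictatorships are clearly stable. Conversely, a stable rule has zero defect on every triple by Lemma 1. Fix $\mu$ and $i$. By Lemma 2, the functions $f_{jl}$ coincide near zero with a real-linear function $\lambda_i$.

Formula (3) defines $f_{jl}$ on the set $\Omega_{jl}$ of all $\zeta\in K^n$ for which landmarks $i$, $j$ and $l$ stay distinct, the positions of the others being irrelevant. This set is open, dense and connected. For a fourth landmark $h$, displace $j$ as in (3) with parameter $\zeta+\zeta'$, and $h$ with parameter $\zeta'$. This gives

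$$f_{jl}(\zeta+\zeta')=f_{jh}(\zeta)+f_{hl}(\zeta')$$

whenever all three terms are defined. Taking $\zeta\in\Omega_{jh}$ near any given point of $\Omega_{jl}$, and $\zeta'$ near zero, shows that $f_{jl}-\lambda_i$ is locally constant. It is therefore zero.

When $m=2$, the function $f_{jl}$ is periodic in each imaginary direction, so $\lambda_i$ depends only on $\operatorname{Re}\zeta$. Thus in all cases there are real weights $w_{is}$, with $\sum_sw_{is}=1$, such that

$$\ell_{ij}\{M(\mathbf x)\}-\ell_{il}\{M(\mathbf x)\}=\sum_sw_{is}\{\ell_{ij}(x^s)-\ell_{il}(x^s)\}\tag{5}$$

for every sample that agrees on $ijl$ with one of the form (3). For $m=2$ this covers all samples.

For $m\geqslant3$, take any sample. In each specimen, place $x_h-x_i$ perpendicular to a plane containing $x_i$, $x_j$ and $x_l$. Then rotate $x_l$ about $x_i$ in that plane until the angle at $i$ equals that in $\mu$. The rotation preserves the shapes of $ijh$ and $ihl$, and so preserves both sides of (5). Hence (5) again holds for all samples.

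Summing (5) round a triangle, whose side lengths can be varied freely, shows that $w_{is}=w_s$ does not depend on $i$. Finally, give a triangle the sides $(1,\delta,1)$ in specimen $s$ and $(1,1,\delta)$ in the others. In the mean its sides are proportional to $(1,\delta^{w_s},\delta^{1-w_s})$. As $\delta\to0$, this violates the triangle inequality unless $w_s\in\{0,1\}$. □

### 4·2. *Concentrated data*

The last step of the proof uses very thin triangles, so one might hope to escape Theorem 1 by restricting the data. We now show that this fails when the edge lengths are related.

Say that $E$ is *constrained* at $\mu$ if some polynomial $\Phi$ in its squared lengths vanishes for all configurations in $\mathbb R^m$ and has nonzero gradient at the squared lengths of $\mu$. The complete graph is constrained whenever $k\geqslant m+2$. To see this, take the determinant of the Gram matrix of $x_2-x_1,\ldots,x_{m+2}-x_1$. This matrix is an invertible linear function of the squared distances between these landmarks, and at $\mu$ it has rank $m$ and hence nonzero adjugate.

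**Theorem 2.** *Let $\mu$ be in general position. Suppose either that $\mathcal T$ is complete and $k\geqslant m+2$, or that $m\geqslant3$ and $\mathcal T$ is a mesh whose edges are constrained at $\mu$. Let $M$ be an $m$-dimensional averaging rule on $D(\epsilon)$ with defect at most $\eta\leqslant c\epsilon^2$ on $\mathcal T$. Then there is an index $s$ such that*

$$\tau_E\{M(\mathbf x),x^s\}\leqslant C\eta/\epsilon\qquad\text{for all }\mathbf x\in D(c\epsilon)^n.$$

*Proof.* We first show that, when $n=2$, there is a $w_0\in\{0,1\}$ such that

$$f_i(t,0)=w_0\operatorname{Re}t+O(\eta/\epsilon)\tag{6}$$

for all $i$ and all small $t$. The case $m=2$ is treated in the Appendix, so let $m\geqslant3$.

With $r=c\epsilon$, choose $w$ so that $f_1(t,0)-wt$ vanishes at $t=r/2$. By Lemma 3 this function is $O(\eta)$. Lemma 2 then gives $f_i(t,t')=wt+(1-w)t'+O(\eta)$ for every $i$. By (4), a suitably scaled representative of $M(x,\mu)$ has

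$$L_e=w\xi_e(x)+O(\eta)\qquad(e\in E).\tag{7}$$

Let $\Psi(\xi)$ be the value of $\Phi$ at the squared lengths $\|\mu_i-\mu_j\|^2\exp(2\xi_{ij})$. Expand this entire function into homogeneous terms, $\Psi=\sum_{p\geqslant1}\Psi_p$, so that $|\Psi_p(\xi)|\leqslant(C\|\xi\|)^p$. The linear term $\Psi_1(\xi)=\sum a_e\xi_e$ has some $a_{ij}\ne0$. The $(i,j)$ block of the Hessian of $\sum a_e\ell_e(x)$ at $\mu$ is

$$-a_{ij}\|\mu_i-\mu_j\|^{-2}(I_m-2uu^\top),$$

where $u$ is the unit vector along $\mu_i-\mu_j$. This block is nonzero, so there is a direction $v$ in which the second derivative of $\sum a_e\ell_e$ does not vanish. Put $\xi=\xi(\mu+tv)$. Expanding the identity $\Psi(\xi)=0$ in $t$ gives $\Psi_2(\xi)=\kappa t^2+O(|t|^3)$, with $\kappa\neq0$.

Now take $t=c\epsilon/(1+|w|)$. Since $|w^p-w|\leqslant|w(w-1)|(1+|w|)^{p-2}$ for $p\geqslant2$,

$$\Psi(w\xi)=\Psi(w\xi)-w\Psi(\xi)=\sum_{p\geqslant2}(w^p-w)\Psi_p(\xi)=w(w-1)t^2\{\kappa+O(\epsilon)\}.$$

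On the other hand, $\Psi(L)=0$ because $M$ is $m$-dimensional. As $w\xi=O(\epsilon)$, equation (7) gives $\Psi(w\xi)=O(\eta)$. Therefore

$$\frac{|w(w-1)|}{(1+|w|)^2}\leqslant\frac{C\eta}{\epsilon^2}.$$

When $\eta/\epsilon^2$ is sufficiently close to zero, this places $w$ within $O(\eta/\epsilon^2)$ of $0$ or $1$, which proves (6).

For general $n$, and any $m\geqslant2$, we argue with coalitions, as in Kirman & Sondermann (1972). Given $S$, define a rule for two specimens by entering the first in the positions in $S$ and the second in the remaining positions. Its defect is at most $\eta$, so (6) gives

$$f_i(t1_S)=w(S)\operatorname{Re}t+O(\eta/\epsilon),\qquad w(S)\in\{0,1\}.$$

For disjoint $S$ and $S'$, equation (2) with $t=c\epsilon$ shows that the integer $w(S\cup S')-w(S)-w(S')$ is $O(\eta/\epsilon^2)$, and hence zero. The full set has weight one. So there is an $s$ such that $w(S)=1$ exactly when $s\in S$. Lemma 3 now gives $f_i(\zeta)-\operatorname{Re}\zeta^s=O(\eta/\epsilon)$, and (4) completes the proof. □

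**Corollary 1.** *For $\mu$ and $\mathcal T$ as in Theorem 2, every symmetric $m$-dimensional rule for $n\geqslant2$ specimens in $D(\epsilon)$ has defect at least $c\epsilon^2$.*

*Proof.* Otherwise Theorem 2 applies, with $\eta$ equal to the defect, and by symmetry its conclusion holds for every $s$. Then $\tau_E(x^1,x^2)\leqslant2C\eta/\epsilon$ throughout $D(c\epsilon)$. The left-hand side can be of order $\epsilon$, so $\eta\geqslant c\epsilon^2$ after reducing $c$. □

### 4·3. *Triangulated surfaces*

Dryden et al. (2008) apply their mean to cortical surfaces. For such data one might ask only that each face of a triangulation be averaged independently of the rest. Say that $E$ is *free* at $\mu$ if the gradients of its lengths are linearly independent there.

**Theorem 3.** (i) *Let $m\geqslant3$, and let $\mathcal T$ be a mesh whose edges are free at a configuration $\mu$ in general position. For any real weights with $\sum w_s=1$, there is an $m$-dimensional rule on a neighbourhood of $\mu$ that has zero defect on $\mathcal T$ and satisfies*

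$$\tau_E\Big\{M(\mathbf x),\ \sum_sw_s\ell(x^s)\Big\}=0.\tag{8}$$

*It is symmetric if the weights are equal. Conversely, every rule on $D(\epsilon)$ with zero defect on $\mathcal T$ satisfies* (8) *on $D(c\epsilon)$ for some such weights.*

(ii) *Let $m=3$ and $n\geqslant2$, and let $\mathcal T$ triangulate a closed connected surface. For Lebesgue almost every $\mu$, a symmetric three-dimensional rule with zero defect on $\mathcal T$ exists near $\mu$ if and only if the surface is a sphere.*

*Proof.* The Gram matrices of rank $\min(m,k-1)$ form a manifold, on to which the map from configurations is a submersion at $\mu$. Thus the arrays $\ell(x)$ near $\ell(\mu)$ also form a manifold. If we enlarge $E$ to a maximal free set $E'$, then the $\ell_e$ with $e\in E'$ are local coordinates on it.

Define $M(\mathbf x)$ to be the shape with coordinates $\sum w_s\ell_e(x^s)$, $e\in E'$. Rescaling a specimen adds a constant to these coordinates, which only rescales the result. So $M$ is an averaging rule. It satisfies (8), and therefore has zero defect. The converse follows from Lemma 2 and (4), with $\eta=0$.

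For (ii), we first note that $E$ is either free for almost every $\mu$ or constrained for almost every $\mu$. If the squared lengths are algebraically independent polynomials in $x$, the Jacobian criterion gives the first alternative. Otherwise, take a nonzero relation $\Phi$ between them of least degree. One of its partial derivatives is a nonzero polynomial of lower degree, so is not a relation, and is nonzero at almost every $\mu$.

A closed surface with Euler characteristic $\chi$ has $|E|=3k-3\chi$. By invariance under rigid motions, the gradients of the lengths have rank at most $3k-6$. Gluck (1975) proved that, for every triangulation of the sphere, the rank equals $3k-6$ outside a proper algebraic set of configurations. For a sphere, $E$ is therefore almost always free, and (i) applies. For any other surface $\chi<2$, so $E$ is never free, and Corollary 1 applies. □

*Remark* 1. If $k\leqslant m+1$, the complete graph is free. Geometric means of distances then give a symmetric rule that is stable under deletion near $\mu$, for example for tetrahedra in $\mathbb R^3$. Thus the condition $k\geqslant m+2$ in Theorem 2 cannot be weakened.

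## 5. The multidimensional scaling mean

### 5·1. *The order of its defect*

Let $X_1,\ldots,X_n$ be the pre-shapes of the specimens, and let $M_\phi(\mathbf x)$ be the shape with Gram matrix $\phi(\hat\Xi)$, where $\hat\Xi=n^{-1}\sum X_s^\top X_s$. For $k>m$ this is uniquely defined on $D(\epsilon)^n$, because $\hat\Xi$ is close to a fixed matrix of rank $m$.

**Theorem 4.** *Let $\mu$ be in general position, let $k\geqslant m+2$ and $n\geqslant2$, and let $\mathcal T$ be complete. The defect of $M_\phi$ on $D(\epsilon)$ lies between $c\epsilon^2$ and $C\epsilon^2$. Moreover, any symmetric rule $M$ on $D(\epsilon)$ with defect $\eta$ satisfies*

$$\tau\{M(\mathbf x),M_\phi(\mathbf x)\}\leqslant C(\eta+\epsilon^2),\qquad\mathbf x\in D(c\epsilon)^n.$$

*Proof.* The lower bound is Corollary 1. For the upper bound, put $\bar X=n^{-1}\sum X_s$ and $\sigma^2=n^{-1}\sum\|X_s-\bar X\|^2=O(\epsilon^2)$. The matrix $\hat\Xi-\bar X^\top\bar X$ is positive semidefinite with trace $\sigma^2$. The leading $m$ eigencomponents give the best approximation to $\hat\Xi$ of rank at most $m$, so their sum lies within $2\sigma^2$ of $\bar X^\top\bar X$.

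Squared distances are linear in the Gram matrix and are here bounded away from zero. Hence $\ell\{M_\phi(\mathbf x)\}$ equals $\ell(\bar X)+O(\sigma^2)$, up to an additive constant. Taylor expansion about $\bar X$ gives the same expression for $\bar\ell=n^{-1}\sum\ell(x^s)$. Thus

$$\tau\{M_\phi(\mathbf x),\bar\ell\}=O(\sigma^2).\tag{9}$$

On any triangle, $\bar\ell$ is determined up to a constant by the shapes of that triangle in the specimens. The upper bound follows.

Now let $M$ be symmetric, with $\eta<\infty$, and fix $i$ and a small $t$. For $|S|=j$, the quantity $h(j)=f_i(t1_S)-(j/n)\operatorname{Re}t$ depends only on $j$. By (2), $h(n)=0$ and $h(j+j')=h(j)+h(j')+O(\eta)$ for $j+j'\leqslant n$. Let $H=\max|h|$. Since $h(n-j)=-h(j)+O(\eta)$, some $j\leqslant n/2$ has $|h(j)|\geqslant H-C\eta$. Also $2|h(j)|\leqslant H+C\eta$, so $H=O(\eta)$. Lemma 3 and (4) give $\tau\{M(\mathbf x),\bar\ell\}=O(\eta)$, and (9) finishes the proof. □

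Theorem 2 of Dryden et al. (2008) shows that a class of means defined by penalty functions lie within $O(\epsilon^2)$ of the mean $\phi$-shape. By Theorem 4, the same is true of every symmetric rule whose defect has the optimal order, however it is constructed.

*Remark* 2. The bound in Theorem 2 is sharp. Take $n=2$ and average the Gram matrices with weights $1-w$ and $w$, where $0<w\leqslant1/2$. The proof of (9) applies to weighted averages, with $\sigma^2=O(w\epsilon^2)$. This rule has defect $O(w\epsilon^2)$, and its greatest distance from either dictatorship is at least $cw\epsilon$.

### 5·2. *Size-and-shape*

Here we retain size and allow landmarks to coincide. A rule now takes the distance matrices of $n$ arbitrary configurations in $\mathbb R^m$ to the distance matrix of $k$ points in some Euclidean space. Unanimity and stability under deletion are defined as before, with congruence in place of similarity.

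**Theorem 5.** *For $m\geqslant2$ and $k\geqslant4$, such a rule is unanimous and stable under deletion if and only if it averages the centred Gram matrices with fixed weights $w_s\geqslant0$, $\sum w_s=1$. If $k\geqslant m+2$, it is $m$-dimensional only if it is a dictatorship.*

*Proof.* Weighted averages clearly have both properties. Conversely, moving the other landmarks one at a time shows that the squared length of $ij$ in the mean is a function $F_{ij}(u)$ of the vector $u\in[0,\infty)^n$ of its squared lengths in the specimens. Unanimity gives $F_{ij}(t\mathbf 1)=t$. If $j$ and $l$ coincide in every specimen, they therefore coincide in the mean, so $F_{ij}=F_{il}$. Hence all the $F_{ij}$ equal one function $F$.

Put three landmarks at the same three points of the first coordinate axis in every specimen, and a fourth at $(a^s,b^s,0,\ldots,0)$ in specimen $s$. In the mean, the first three keep their mutual distances and so are collinear. The squared distance from a fixed point to the point with coordinate $t$ on a line is $t^2$ plus an affine function of $t$. Therefore, with $u^s=(a^s)^2+(b^s)^2$, the function

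$$t\mapsto F(u-2ta+t^2\mathbf 1)-t^2$$

is affine on every three values of $t$, and hence is affine.

For $a=0$ it is also even, so $F(u+t^2\mathbf 1)=F(u)+t^2$. Use this identity to extend $F$ to $\mathbb R^n$. Then $F(u-2ta)$ is affine in $t$ whenever $u^s\geqslant(a^s)^2$ for all $s$. Adding a multiple of $\mathbf 1$ to $u$ removes this restriction. So $F$ is affine on every line, and is therefore affine. Since $F(0)=0$, $F(\mathbf 1)=1$ and $F\geqslant0$ on $[0,\infty)^n$, it is a weighted average.

Finally, let $k\geqslant m+2$ and suppose that two weights are positive. Choose the corresponding specimens to have Gram matrices of rank $m$ with different ranges. The average then has rank greater than $m$. □

### 5·3. *Discussion*

Corollary 1 applies to any $m$-dimensional population mean that assigns to a point mass its own shape, since restriction to distributions with two equally likely values gives a symmetric rule. For every such mean, under the conditions of the corollary, there are two populations in $D(\epsilon)$ in which some triangle has exactly the same shape distribution, but whose mean shapes differ on that triangle by at least $c\epsilon^2$. A local difference between two mean shapes of this order therefore need not reflect any local difference between the populations. Changing the definition of the mean cannot remove this effect, and Theorem 4 shows that it cannot improve on the order achieved by multidimensional scaling.

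Our constants are independent of the sample size but depend on $\mu$, and so on the number of landmarks. We have not determined how they behave as $k$ grows.

## Appendix

### *Proof of* (6) *in the plane*

Let $m=n=2$. Take $r=c\epsilon$ such that (2) holds for arguments with entries of modulus at most $r$. For $t\leqslant r$, let $\Delta(t)$ be the supremum of $|f_i(\zeta)|$ over all $i$ and all $\zeta$ with entries of modulus at most $t$. By Lemma 2, $\Delta$ is finite and

$$\Delta(2t)=2\Delta(t)+O(\eta)\qquad(2t\leqslant r).\tag{A1}$$

Fix $\delta>0$, to be chosen in terms of $\mu$ alone. Since $\Delta(2^{-N}r)\leqslant2^{-N}\Delta(r)+C\eta$, and we may assume that $C\eta<\delta$, there is a largest $t$ of the form $2^{-N}r$, $N\geqslant0$, with $\Delta(t)\leqslant\delta$.

By (1), the mean of any sample in $D(ct)^2$ is within $\tau$-distance $C(\delta+\eta)$ of $\mu$. We choose $\delta$ so that this mean has a planar representative close to $\mu$, with every triangle oriented as in $\mu$. Let $\Lambda_{ij}$ be the complex logarithm $\xi_{ij}$ evaluated at this representative. Near $\mu$, the difference $\Lambda_{ij}-\Lambda_{il}$ is a smooth function of the log side ratios of $ijl$. It therefore changes by $O(\eta)$ between samples that agree on $ijl$. The proofs of (1) and of approximate additivity now apply to $\Lambda$, with $ct$ in place of $\epsilon$. They give complex functions $F_i$, additive to within $O(\eta)$, such that

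$$\Lambda_{ij}-\Lambda_{il}=F_i(\xi_{ij}-\xi_{il})+O(\eta).$$

Take any triangle, label it $123$, and choose coordinates in which $\mu_1=0$, $\mu_2=1$ and $\mu_3=z_0$. Move landmark 3 to $z$ in the first specimen and to $z'$ in the second, both within $ct$ of $z_0$. Let $P(z,z')$ be the third vertex of the mean when the first two are placed at $0$ and $1$ by a direct similarity. Approximate additivity of $F_1$ and of $F_2$ gives, respectively,

$$z_0P(z,z')=P(z,z_0)P(z_0,z')+O(\eta),$$

$$(1-z_0)\{1-P(z,z')\}=\{1-P(z,z_0)\}\{1-P(z_0,z')\}+O(\eta).$$

With $u=u(z)=P(z,z_0)-z_0$ and $v=v(z')=P(z_0,z')-z_0$, these equations become

$$P(z,z')-z_0=u+v+\frac{uv}{z_0}+O(\eta)=u+v-\frac{uv}{1-z_0}+O(\eta).$$

Hence $u(z)v(z')=O(\eta)$. By unanimity, it follows that $u(z)+v(z)=z-z_0+O(\eta)$.

Thus $\sup|u|$ and $\sup|v|$ have product $O(\eta)$ and sum at least $ct-C\eta$. The smaller of them is $O(\eta^{1/2})$, and it is $O(\eta/t)$ if $t\geqslant\eta^{1/2}$. It is therefore $O(\gamma)$, where $\gamma=\min(\eta^{1/2},\eta/t)$. Consequently, either $P(z,z')=z+O(\gamma)$ throughout, or $P(z,z')=z'+O(\gamma)$ throughout. By (1), there is a $w_0\in\{0,1\}$ such that

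$$f_i(\zeta^1,\zeta^2)=w_0\operatorname{Re}\zeta^1+(1-w_0)\operatorname{Re}\zeta^2+O(\gamma)\tag{A2}$$

for $i=1,2$ and $|\zeta^1|,|\zeta^2|\leqslant ct$.

Since the labels were arbitrary, $\Delta(ct)\leqslant C(t+\eta^{1/2})$. If $t<r$, a bounded number of applications of (A1) gives $\Delta(2t)\leqslant C(t+\eta^{1/2})\leqslant C\epsilon\leqslant\delta$, contrary to the choice of $t$. So $t=r$ and $\gamma=O(\eta/\epsilon)$. As $\eta\leqslant c\epsilon^2$, the value $w_0$ in (A2) is determined by $f_i$. Any two vertices share this value, so it is common to all of them. This proves (6). □
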